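# Distances Beat Betweenness for Reconstructing Graphs with Unknown Edge Lengths

Claude

*Autonomous unpublished manuscript*

**Abstract**

A hidden graph can be learned from a distance oracle, or from the weaker betweenness oracle of Abrahamsen, Bodwin, Rotenberg and Stöckel, which only says whether one node lies on a shortest path between two others. Their work raises the question of how much the numerical distances are worth.

We show that they are worth a polynomial factor once the edge lengths are unknown, even if all lengths are nearly equal. For connected $n$-node graphs with maximum degree $\Delta$ and lengths in $[1,1+\delta]$, where $0<\delta<1$ is fixed, we prove:

1. Reconstruction needs $\Omega(n^{3/2-3/\Delta})$ betweenness queries for each fixed $\Delta=4k+2$, and $\tilde\Omega(n^{3/2})$ queries for $\Delta=\lfloor\log n\rfloor$.
2. These bounds hold for randomized algorithms, for geodetic graphs, and for an oracle that returns the entire shortest path.
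3. Reconstruction can be done deterministically with $n^{1+o(1)}$ distance queries whenever $\Delta=n^{o(1)}$.

The lower bounds require unequal lengths and do not apply to unweighted graphs.

**Keywords and phrases** graph reconstruction, betweenness oracle, query complexity, lower bounds

## 1 Introduction

### Background and Applications

In graph reconstruction, the nodes of a graph are given and its edges must be found by asking an oracle as few questions as possible. The problem models the inference of evolutionary trees [8] and the mapping of communication networks [11]. A node of high degree allows a single edge to be hidden from all but one query [13], so most of the literature concerns connected graphs of bounded degree.

For unweighted graphs of this kind, Mathieu and Zhou [12] gave an algorithm that uses $\tilde O(n^{3/2})$ distance queries. Buraczewski and Gawrychowski [4] recently lowered this to $n^{4/3+o(1)}$. Kannan, Mathieu and Zhou [11] showed that $n^{1+o(1)}$ queries suffice to verify a proposed graph, and also to reconstruct the graph if the oracle returns a whole shortest path. The best randomized lower bound we know of is $\Omega(n\log n)$, due to Bastide and Groenland [3].

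Abrahamsen, Bodwin, Rotenberg and Stöckel [1] introduced the betweenness oracle: $\mathrm{bet}(a,m,z)$ tells whether $m$ is on a shortest path from $a$ to $z$. Three distance queries simulate one betweenness query. Nevertheless, they matched the $\tilde O(n^{3/2})$ bound with the weaker oracle, and they achieved $\tilde O(n)$ on unweighted *geodetic* graphs, in which shortest paths are unique. They suggested that further progress might come from making real use of distances. To our knowledge, no polynomial gap between the two oracles has been proved for randomized reconstruction of degree-bounded graphs.

### Unknown Edge Lengths

One motivation in [1] is that betweenness can be observed when no reliable model of distance is available. Yet in an unweighted graph the model of distance is known in advance: the length of a path is its number of edges. The algorithm of [1] for degree-bounded graphs relies on this. It learns shortest path trees and reads distances from them. As remarked in [1], the trees can still be learned with $\tilde O(n)$ queries when edges have unknown lengths. The distances cannot.

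We therefore give the edges unknown lengths, and ask only for the edge set. Some restriction on the lengths is needed. In a complete binary tree of depth $h$ with unit lengths, an extra edge of length $2h-1$ between two leaves at distance $2h$ affects only that pair, so both oracles need $\Omega(n^2)$ queries. We confine the lengths to $[1,1+\delta]$ with $\delta<1$. This rules out such examples, and it makes every edge the unique shortest path between its endpoints. Goodrich, Liu and Panageas [7] also study the reconstruction of weighted graphs, using different, composite queries.

### Our Results

All graphs below are connected, have $n$ nodes and maximum degree at most $\Delta$, and have unknown lengths in $[1,1+\delta]$, where $0<\delta<1$. Our main result is a lower bound.

▶ **Theorem.** *Let $\delta n$ be sufficiently large. A randomized algorithm that finds the edges with probability at least $2/3$ needs*

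- *$\Omega\big((\delta n)^{3/2-3/\Delta}\big)$ betweenness queries if $\Delta=4k+2$ for a fixed integer $k\ge1$, and*
- *$\Omega\big((\delta n/\log n)^{3/2}\big)$ betweenness queries if $\Delta=\lfloor\log n\rfloor$.*

*This remains true if the graph is geodetic, if the oracle returns the entire shortest path between two nodes, and if the algorithm is given all edges except possibly one.*

Thus three near-linear bounds fail when lengths may vary by one percent: betweenness reconstruction of geodetic graphs [1], reconstruction from shortest paths [11], and verification from shortest paths [11]. In networking terms, traceroute cannot confirm a map with a near-linear number of probes if the link costs are unknown.

The proof constructs a grid-like graph whose lengths can be deformed substantially without changing a single shortest path. For each of many pairs $u,v$, some deformation makes $u$ and $v$ look equally far from almost every node. An edge $uv$ is then almost never used. The deformation is in the spirit of reweighting by potentials [10], which preserves shortest paths in directed graphs. In an undirected graph we need a lattice structure to obtain the same effect.

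Our second result shows that the difficulty is caused by the oracle and not by the class of graphs.

▶ **Theorem.** *If $\Delta=n^{o(1)}$, a deterministic algorithm finds all edges and their lengths with $n^{1+o(1)}$ distance queries.*

The class includes the unweighted graphs, so this also improves the bound of [4]. Together the theorems separate the oracles. For fixed $\delta$, the gap is $n^{1+o(1)}$ against $\Omega(n^{6/5})$ at degree 10, and the second exponent tends to $3/2$ as the degree grows. In this class, whole shortest paths are less useful than distances, which reverses their order in unweighted graphs.

The algorithm draws on several earlier ideas:

- recursively covering the edges by cells defined by outside landmarks [11, 4];
- working outward from a root [3];
- using medians to search in graphs [6];
- ball growing [2], also applied to vectors of coordinates [9];
- the distinction between dense and sparse neighborhoods in near-additive spanners [5, 14].

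The step that connects them is that the landmark needed to split a cell can be found inside the region already reconstructed, unless much of the cell is concentrated in a small ball.

We do not have a matching upper bound for betweenness queries with unknown lengths. The remark in Section 4 gives $O(\Delta n^2)$.

## 2 Terminology

Graphs are simple and undirected, and logarithms are to base 2. We write $\mathrm{dist}(u,v)$ for the length of a shortest path, and $B(c,t)=\{v \mid \mathrm{dist}(c,v)\le t\}$.

▶ **Definition 1** (The Class). For $0<\delta<1$, the class $\mathcal G(n,\Delta,\delta)$ consists of the connected graphs on $n$ given nodes with maximum degree at most $\Delta$ and edge lengths in $[1,1+\delta]$.

In this class, distinct nodes $u,v$ are adjacent iff $\mathrm{dist}(u,v)<2$, and the edge then has length $\mathrm{dist}(u,v)$.

▶ **Definition 2** (Oracles). A *distance query* $(z,z')$ returns $\mathrm{dist}(z,z')$. A *path query* $(z,z')$ returns the set of all shortest paths between $z$ and $z'$, as sequences of nodes without lengths. A *betweenness query* $(z,m,z')$ returns whether one of these paths contains $m$.

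One path query simulates one betweenness query, so it is enough to prove lower bounds for path queries.

## 3 Hiding Edge Lengths

This section builds a graph with many length assignments that all have the same shortest paths. Fix integers $k,q\ge1$ and $0<\delta<1$, and put

$$Q=\{0,\dots,q\}^k,\qquad K=|Q|,\qquad R=kq,\qquad H=\lceil 4R/\delta\rceil,\qquad \eta=\frac1{2R}.$$

We write $|x|$ for the $\ell_1$ norm and $x\vee x'$ for the coordinatewise maximum.

▶ **Definition 3** (Core). Let $S$ be a tree made of a center $o$ and $2K$ *legs*, each a path of $H$ edges starting at $o$. The legs are named $A_a$ and $B_b$, for $a,b\in Q$. The nodes of the *core* are the triples $(x,y,\sigma)\in Q\times Q\times V(S)$ such that

- $x=a$ whenever $\sigma\in A_a-o$, and
- $y=b$ whenever $\sigma\in B_b-o$.

Nodes $(x,y,\sigma)$ and $(x',y',\sigma)$ are joined by a *horizontal* edge if $|x-x'|+|y-y'|=1$. Nodes $(x,y,\sigma)$ and $(x,y,\sigma')$ are joined by a *vertical* edge if $\sigma\sigma'$ is an edge of $S$.

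The nodes with $\sigma=o$ form the *floor*, which is the grid $Q\times Q$. The nodes with $\sigma\in A_a-o$ form the *sheet* $A_a$, which stands on the column $\{a\}\times Q$ of the floor. Likewise, the sheet $B_b$ stands on the row $Q\times\{b\}$. The *free component* of a node is $y$ in an $A$-sheet and $x$ in a $B$-sheet. A vertical edge belongs to the sheet whose leg contains $\sigma\sigma'$.

▶ **Definition 4** (Profiles). Horizontal edges have length 1. Each sheet is assigned a *profile* $f:Q\to[0,2R]$, and its vertical edges with free component $z$ have length $1+f(z)/H$. We use the *plain* profile $f_*$ and, for each $c\in Q$, the *focused* profile $f_c$:

$$f_*(z)=\frac\eta2\,(R-|z|),\qquad\qquad f_c(z)=R-|z|+(1-\eta)\,|z-c|.$$

An assignment is *admissible* if at most one $A$-sheet and at most one $B$-sheet are focused, and all other sheets are plain.

All lengths lie in $[1,1+\delta/2]$. Raising one coordinate of $z$ by 1 lowers $f_*$ by $\eta/2$, and lowers $f_c$ by either $\eta$ or $2-\eta$. So every profile is strictly decreasing. Call the largest such drop the *slope* of the profile. In an admissible assignment,

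$$\text{the slopes of any one or two sheets of the same type sum to at most } 2-\eta/2. \tag{1}$$

▶ **Definition 5** (Standard Path). Let $p=(x,y,\sigma)$ and $p'=(x',y',\sigma')$ be core nodes, and put $\xi=x\vee x'$ and $\zeta=y\vee y'$. A path from $p$ to $p'$ is *standard* if

1. it has exactly $|x-x'|+|y-y'|$ horizontal edges and exactly $\mathrm{dist}_S(\sigma,\sigma')$ vertical edges, and
2. its vertical edges have free component $\zeta$ in $A$-sheets and $\xi$ in $B$-sheets.

This definition does not refer to the profiles.

▶ **Lemma 6.** *Under every admissible assignment, the shortest paths of the core are exactly the standard paths.*

**Proof.** We first show that a standard path from $p$ to $p'$ exists. If $p$ is in a sheet, raise its free component to $\zeta$ or $\xi$, according to the type of the sheet. Do the same for $p'$. If both are in the same sheet, join the two resulting nodes vertically. Otherwise, descend from each to the floor and join the two floor nodes by a monotone grid path. Each coordinate of $(\xi,\zeta)$ agrees with that of $p$ or that of $p'$. Hence every coordinate changes monotonically along the whole path, and the path is standard.

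A standard path has exactly one vertical edge for each edge of the $\sigma$–$\sigma'$ path in $S$, and the length of that edge is prescribed. So all standard paths from $p$ to $p'$ have the same length $\ell_0$.

Now let $P$ be any path from $p$ to $p'$. Let $x^+\ge\xi$ and $y^+\ge\zeta$ be the coordinatewise maxima of the first and second components along $P$. The number of horizontal edges of $P$ is at least

$$|x-x'|+|y-y'|+2\,|x^+-\xi|+2\,|y^+-\zeta|.$$

For each edge of the $\sigma$–$\sigma'$ path in $S$, select one vertical edge of $P$ that projects to it. A selected edge in an $A$-sheet with profile $f$ and slope $s$ has length at least

$$1+\frac{f(y^+)}H\ \ge\ 1+\frac{f(\zeta)}H-\frac{s\,|y^+-\zeta|}H .$$

The selected edges lie in at most two sheets, with at most $H$ in each. By (1), those in $A$-sheets are in total at most $(2-\eta/2)\,|y^+-\zeta|$ shorter than their counterparts on a standard path. The same holds for $B$-sheets with $|x^+-\xi|$. Therefore

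$$\mathrm{length}(P)\ \ge\ \ell_0+\frac\eta2\big(|x^+-\xi|+|y^+-\zeta|\big).$$

So standard paths are shortest.

Conversely, suppose that $P$ has length $\ell_0$. Then $x^+=\xi$ and $y^+=\zeta$, so no selected edge is shorter than its counterpart. It follows that $P$ has no other vertical edges, that it has the minimum number of horizontal edges, and that each selected edge is exactly as long as its counterpart. Since profiles are strictly decreasing, each selected edge has free component $\zeta$ or $\xi$, as required. Thus $P$ is standard. ◀

## 4 A Lower Bound for Betweenness Reconstruction

We keep the parameters of Section 3 and prove the following.

▶ **Theorem 7.** *Let $n\ge 30K^2R/\delta$. Let $\Delta=4k+2$, or $\Delta=2k+3$ if $q=1$. There are geodetic graphs $G_0$ and $G_{uv}$ in $\mathcal G(n,\Delta,\delta)$, for $(u,v)$ in a set of non-edges of $G_0$, with the following properties.*

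1. *The edge set of $G_{uv}$ is that of $G_0$ together with $uv$.*
2. *Every randomized algorithm that accepts $G_0$ with probability at least $2/3$, and accepts each $G_{uv}$ with probability at most $1/3$, makes at least $K^3/12$ path queries on $G_0$ in expectation.*

We first construct the graphs with ties allowed, and break the ties at the end.

Let $L=2^h$ be the largest power of two that is at most $K$. Then $1\le h\le k\log(q+1)\le R$. Put $D=H+2R$.

▶ **Definition 8** (Wings). The *port* of a sheet is its node with free component $0$ and with $\sigma$ at the far end of the leg. At each port, root a complete binary tree of depth $h$. To each of its $L$ leaves attach a *tail*, which is a path of $D$ new nodes. The last node of a tail is its *tip*. All these edges have length 1. A sheet together with its tree and its tails is a *wing*.

So far there are at most

$$K^2(2H+1)+2KL(D+2)\ \le\ 30K^2R/\delta$$

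nodes. We reach exactly $n$ by attaching a path of unit edges to the floor node $(0,0,o)$. The degrees are at most $4k+2$, and at most $2k+3$ if $q=1$.

Let $G_0$ be this graph with all sheets plain. Let $u$ be a tip in the wing of $A_a$ and let $v$ be a tip in the wing of $B_b$. There are $(KL)^2$ such pairs. Obtain $G'_{uv}$ from $G_0$ by giving $A_a$ the profile $f_b$ and giving $B_b$ the profile $f_a$. Obtain $G_{uv}$ from $G'_{uv}$ by adding the edge $uv$ with length 1. We write $\mathrm{dist}'$ for distances in $G'_{uv}$.

In $G_0$ and $G'_{uv}$, everything outside the core consists of trees, each attached at a single node. By Lemma 6, these two graphs therefore have the same shortest paths. It remains to see which shortest paths the edge $uv$ changes.

▶ **Claim 9.** *Every floor node $p$ satisfies $|\mathrm{dist}'(p,u)-\mathrm{dist}'(p,v)|\le 1/2$.*

**Proof.** Let $p=(x,y,o)$, and let $\alpha$ and $\beta$ be the ports of $A_a$ and $B_b$. A standard path from $p$ to $\alpha$ has $|x-a|+|y|$ horizontal edges, and $H$ vertical edges with free component $y$. Hence

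$$\mathrm{dist}'(p,\alpha)=|x-a|+|y|+H+f_b(y)=H+R+|x-a|+(1-\eta)|y-b|. \tag{2}$$

Symmetrically,

$$\mathrm{dist}'(p,\beta)=H+R+(1-\eta)|x-a|+|y-b|. \tag{3}$$

These differ by at most $\eta R=1/2$. Both tips are at distance $h+D$ from their ports. ◀

▶ **Claim 10.** *If a shortest path of $G_{uv}$ uses the edge $uv$, then it has one endpoint in the wing of $u$ and the other in the wing of $v$. Moreover, at least one endpoint is on the tail of $u$ or the tail of $v$.*

**Proof.** Suppose that the path contains a floor node $p$. Follow it from $p$ across the edge $uv$, say reaching $u$ first. This subpath to $v$ has length at least $\mathrm{dist}'(p,u)+1$, which exceeds $\mathrm{dist}'(p,v)$ by Claim 9. This is a contradiction. So the path avoids the floor and stays in the two wings. The only edge between them is $uv$, which gives the first statement.

Now suppose that neither endpoint is on the two tails. All nodes of these tails have degree two. So the path includes both tails and the tree leaves to which they are attached, and the subpath between these leaves has length $2D+1$. But by (2) and (3), a route between the leaves through the floor node $(a,b,o)$ has length

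$$2h+2(H+R)\le 2D.$$

This is again a contradiction. ◀

We can now complete the proof.

**Proof of Theorem 7.** Say that a query $(z,z')$ *touches* $(u,v)$ if its two nodes are positioned as in Claim 10. A query that does not touch $(u,v)$ has the same answer in $G_{uv}$ as in $G'_{uv}$, and hence the same answer as in $G_0$.

A query touches at most $2L$ pairs. Indeed, it determines both wings. If one of its nodes lies on a tail, that node determines one tip and leaves $L$ choices for the other.

Next we break ties. Number the edges of $G_0$, and in all of the graphs add $\tau2^{-j}$ to the length of the $j$th edge. Choose $0<\tau\le\delta/2$ so small that no strict inequality between path lengths is lost in any of these finitely many graphs. Two distinct paths with the same endpoints differ in an edge of $G_0$, so they receive different increments. All the graphs thus become geodetic. The new shortest path is the old shortest path with the least increment, so answers that agreed before still agree.

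Finally, fix the random bits of an algorithm and suppose that it makes $T$ queries on $G_0$. It behaves identically on $G_{uv}$ unless one of these queries touches $(u,v)$. For a uniformly random pair, this happens with probability at most $2LT/(KL)^2$. Averaging over the random bits gives

$$\frac13\le\frac{2\,\mathbb E[T]}{K^2L}.$$

Since $L>K/2$, we conclude that $\mathbb E[T]\ge K^3/12$. ◀

A reconstruction algorithm distinguishes $G_0$ from every $G_{uv}$. So the first theorem of the introduction follows by choosing the parameters.

▶ **Corollary 11.** *For $\delta n$ sufficiently large, the bound of Theorem 7 can be made $\Omega\big((\delta n)^{3/2-3/\Delta}\big)$ for each fixed $\Delta=4k+2$, and $\Omega\big((\delta n/\log n)^{3/2}\big)$ with maximum degree at most $\log n$.*

**Proof.** For fixed $k$, take the largest $q$ with $30(q+1)^{2k}kq\le\delta n$. Then $(q+1)^{2k+1}=\Theta(\delta n)$, so $K^3=\Theta\big((\delta n)^{3k/(2k+1)}\big)$. This exponent equals $3/2-3/(4k+2)$.

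For the second bound, take $q=1$ and the largest $k$ with $30k\,4^k\le\delta n$. Then $K^2=\Omega(\delta n/\log n)$, and the degree is at most $2k+3\le\log n$. ◀

▶ Remark. There is a simple upper bound of $O(\Delta n^2)$ betweenness queries on $\mathcal G(n,\Delta,\delta)$. For a node $x$, order the other nodes by $y\preceq z \Leftrightarrow \mathrm{bet}(x,y,z)$. The minimal elements are the neighbors of $x$. Take a node that is above none of the neighbors found so far. One scan finds a minimal element below it, and a second scan marks everything above that element. This is repeated at most $\Delta$ times. Whether $n^{3/2+o(1)}$ queries suffice is open.

## 5 Finding Flat Nodes

From here on we use distance queries, and the hidden graph $G=(V,E)$ is any member of $\mathcal G(n,\Delta,\delta)$ with $n,\Delta\ge2$. We fix an integer $\kappa\ge1$ and new parameters

$$M=n^{1/\kappa},\qquad \varepsilon=64^{-(\kappa+1)},\qquad \gamma=\kappa^2,\qquad r=20\gamma/\varepsilon,\qquad Z=\Delta^{r+1}.$$

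Since lengths are at least 1, a ball of radius $r$ has at most $Z$ nodes.

We begin with a lemma about local search in a known graph. It lets us follow a long, steep descent without paying for each step. Let $J$ be an unweighted graph with at most $n$ nodes and maximum degree at most $Z$. Let $\varphi$ be a real function on its nodes that changes by at most 1 across each edge.

▶ **Definition 12** (Flat). A node $x$ is *flat* if $\varphi(y)>\varphi(x)-(1-\varepsilon)$ for all neighbors $y$ of $x$ in $J$.

▶ **Lemma 13.** *Suppose we are given a node $x$, an integer $1\le\ell\le n$, and the neighbors in $J$ of all nodes at $J$-distance less than $\ell$ from $x$. With $(Z+M)(\varepsilon^{-1}\log n)^{O(\kappa)}$ evaluations of $\varphi$, one can find either*

- *a flat node at $J$-distance less than $\ell$ from $x$, or*
- *a node $y$ with $\varphi(y)\le\varphi(x)-(1-2\varepsilon)\ell$.*

**Proof.** In this proof, distances and balls refer to $J$. Put

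$$\Lambda=\lceil\log n\rceil,\qquad \theta=\varepsilon/\Lambda,\qquad e(\ell)=\varepsilon+\theta\lceil\log\ell\rceil\le2\varepsilon.$$

We describe a procedure $\mathrm{Descend}(x,\ell)$. Unless it finds a flat node and halts the whole search, it returns a node $y\in B(x,\ell)$ with

$$\varphi(x)-\varphi(y)\ge(1-e(\ell))\,\ell.$$

Let $m=\lfloor\theta\ell/8\rfloor$. If $m=0$, take $\ell<8/\theta$ single steps. At each step, either the current node is flat or some neighbor is lower by at least $1-\varepsilon$.

Now let $m\ge1$, and put $\ell'=\lceil\ell/2\rceil$ and $e=e(\ell)$. Note that $m\le\ell'\le\ell-m$, and that $e(j)\le e-\theta$ for $1\le j\le\ell'$. Call $z\in B(x,\ell-m)$ *heavy* if $|B(z,m)|>|B(x,\ell)|/M$. Choose a maximal set $Y$ of heavy nodes whose balls of radius $m$ are disjoint. This needs no evaluations. We have $|Y|<M$, and every heavy node is within distance $2m$ of $Y$. Evaluate $\varphi$ on $Y$ and at $x$, and let $b_z=\max\{\mathrm{dist}(x,z),\ell'\}$ for $z\in Y$.

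*Case 1: some $z\in Y$ has $\varphi(x)-\varphi(z)\ge(1-e)b_z$.* Return $\mathrm{Descend}(z,\ell-b_z)$. Since $1\le\ell-b_z\le\ell'$, the total drop is at least $(1-e)\ell$.

*Case 2: there is no such $z$.* Set $y\leftarrow\mathrm{Descend}(x,\ell')$ and $b\leftarrow\ell'$. While $b\le\ell-m$, set $y\leftarrow\mathrm{Descend}(y,m)$ and $b\leftarrow b+m$. Then return $y$. Throughout,

$$\mathrm{dist}(x,y)\le b\le\ell\qquad\text{and}\qquad\varphi(x)-\varphi(y)\ge(1-e+\theta)\,b.$$

At the end $b>\ell-m$, so the drop is at least $(1-e)\ell+\theta\ell-m\ge(1-e)\ell$.

No call in the loop starts at a heavy node $y$. Otherwise some $z\in Y$ is within $2m$ of $y$, so $b_z\le b+2m$ and

$$\varphi(x)-\varphi(z)\ \ge\ (1-e+\theta)b-2m\ \ge\ (1-e)b_z+\frac{\theta\ell}2-4m\ \ge\ (1-e)b_z.$$

This would put us in Case 1.

It remains to count the calls. The ball of each recursive call is contained in the ball of its parent. A call has at most one child outside the loop, and a chain of such children has at most $\Lambda+1$ members. A call has at most $\ell/(2m)\le8/\theta$ children inside the loop, and their balls are smaller by a factor of at least $M$. Let $T_j$ be the largest total number of calls when $|B(x,\ell)|\le M^j$. Then $T_{-1}=0$ and

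$$T_j\le(\Lambda+1)\big(1+8T_{j-1}/\theta\big).$$

Hence $T_\kappa=(\varepsilon^{-1}\log n)^{O(\kappa)}$. Each call itself makes $O(Z/\theta+M)$ evaluations. ◀

## 6 Finding Candidate Edges

▶ **Definition 14** (Resolved). A node is *resolved* once we know the complete list of its incident edges and their lengths.

The next lemma uses a resolved ball to locate, approximately, the edges that lie beyond it.

▶ **Lemma 15.** *Let $i\ge0$ and $\rho\ge2\varepsilon i+r$. Suppose that all nodes of $B(c,i)$ are resolved and that the set $X=B(c,i+\rho)$ is known. With*

$$|X|\cdot M^4Z\,(\varepsilon^{-1}\log n)^{O(\kappa)}$$

*queries, one can find a set $F$ of pairs that contains every edge of $G[X]$, such that each pair in $F$ is at distance at most $9\rho$.*

We first prove a dichotomy under the hypotheses of the lemma. A set of *landmarks* *separates* $u$ from $v$ if $|\mathrm{dist}(y,u)-\mathrm{dist}(y,v)|>4\gamma$ for some landmark $y$.

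▶ **Claim 16.** *Let $W\subseteq X-B(c,i)$ be nonempty. With $|W|(Z+M)(\varepsilon^{-1}\log n)^{O(\kappa)}$ queries, one can find either*

1. *a node within distance $4\rho$ of at least half of $W$, or*
2. *at most $Z$ landmarks that separate at least $\varepsilon|W|^2/4$ ordered pairs of $W$.*

**Proof.** Let $\Phi(x)$ be the average distance from $x$ to the nodes of $W$. One evaluation costs $|W|$ queries, and $\Phi(c)\le i+\rho$. By Markov's inequality, any node with $\Phi\le2\rho$ gives the first outcome. If $i<r$, then $c$ is such a node.

Otherwise let $\ell=\lfloor i/r\rfloor\ge 1$. Since $W$ is nonempty, $i<2n$ and so $\ell\le n$. Let $J$ join the pairs at distance at most $r$, and let $\varphi=\Phi/r$. A node $x$ at $J$-distance less than $\ell$ from $c$ has $B(x,r)\subseteq B(c,i)$, so we know its neighbors in $J$. Apply Lemma 13 from $c$.

If it returns a low node $y$, then

$$\Phi(y)\le i+\rho-(1-2\varepsilon)(i-r)\le\rho+2\varepsilon i+r\le2\rho,$$

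and we have the first outcome.

If it returns a flat node $x$, take $B(x,r)$ as the landmarks. Fix $u\in W$. As $B(x,r)\subseteq B(c,i)$, we have $\mathrm{dist}(x,u)>r$. So a shortest path from $x$ to $u$ has a node $y$ with $r-2<\mathrm{dist}(x,y)\le r$. The function

$$\psi(v)=\mathrm{dist}(y,v)-\mathrm{dist}(x,v)+r$$

takes values in $[0,2r]$, and $\psi(u)<2$. Since $x$ is flat, the average of $\psi$ over $W$ exceeds $\varepsilon r$. Hence at least $\varepsilon|W|/4$ nodes $v\in W$ have $\psi(v)>\varepsilon r/2=10\gamma$. For each of them $\psi(v)-\psi(u)>8\gamma$, so $x$ or $y$ separates $u$ from $v$. ◀

We now return to Lemma 15.

**Proof of Lemma 15.** Put into $F$ the edges that meet $B(c,i)$, all of which are known. We cover the remaining edges by a recursive procedure, started on the set $X-B(c,i)$.

The procedure receives a set $U$, whose initial size we denote by $m$. It keeps an initially empty set of landmarks, and it queries each new landmark against all of $U$. Let $\Gamma$ be the unweighted graph on the current set $U$ that joins two nodes if their distances to every landmark differ by less than 2. It contains every edge of $G[U]$.

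While $\Gamma$ has a ball $W$ of radius $\gamma$ with $|W|>m/M$, apply Claim 16 to $W$.

- In the first outcome, query the node $y$ that was found against $U$. Add to $F$ all pairs $u,v\in U$ with $\mathrm{dist}(y,u)\le4\rho$ and $\mathrm{dist}(y,v)\le5\rho$. These include all edges of $G[U]$ that meet $B(y,4\rho)$. Delete the nodes of $B(y,4\rho)$ from $U$. More than $m/(2M)$ nodes are deleted, so this happens at most $2M$ times.
- In the second outcome, add the landmarks. Any two nodes of $W$ were joined by at most $2\gamma$ edges of $\Gamma$, so they were not separated before. More than $\varepsilon m^2/(4M^2)$ ordered pairs are newly separated, so this happens at most $4M^2/\varepsilon$ times.

When the loop ends, we cover the edges of $\Gamma$ by ball growing. Pick a remaining node, and let $W_j$ be its ball of radius $j$ in what remains of $\Gamma$. Some $j<\gamma$ has $|W_{j+1}|\le n^{1/\gamma}|W_j|$. Declare $W_{j+1}$ a *cell*, delete $W_j$, and repeat. Every edge of $\Gamma$ lies inside a cell. Each cell has at most $m/M$ nodes, and the cells have total size at most $n^{1/\gamma}m$. Recurse on each cell.

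Sets at depth $j$ of the recursion have at most $n/M^j$ nodes, so there are none beyond depth $\kappa$. Consequently every edge of $G[X]$ ends up in $F$. At each depth, the sets have total size at most $n^{\kappa/\gamma}|X|=M|X|$. A set of size $m$ takes $O(M^2/\varepsilon)$ rounds, each costing $m(Z+M)(\varepsilon^{-1}\log n)^{O(\kappa)}$ queries. The bound follows. ◀

## 7 Reconstruction with a Distance Oracle

▶ **Theorem 17.** *For every integer $\kappa\ge1$, a deterministic algorithm reconstructs every graph in $\mathcal G(n,\Delta,\delta)$, including its lengths, with*

$$n^{1+5/\kappa}\cdot\Delta^{2^{O(\kappa)}}\cdot(2^\kappa\log n)^{O(\kappa)}$$

*distance queries.*

If $\Delta=n^{o(1)}$, letting $\kappa$ grow slowly gives $n^{1+o(1)}$. This is the second theorem of the introduction.

We use a procedure $\mathrm{Explore}(c,t)$, where $t\ge64$ is a power of 64. It is given the set $B(c,2t)$ and the distances from $c$ to its nodes, and it resolves every node of $B(c,t)$. Resolved nodes stay resolved across calls. We start by querying an arbitrary node $c$ against $V$ and calling $\mathrm{Explore}(c,t)$ with the least power of 64 that is at least $2n$. For this call, $B(c,t)=V$.

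If $t<r/\varepsilon$, the procedure queries all pairs in $B(c,2t)$. This suffices because $2t\ge t+2$.

Otherwise let $s=\varepsilon t\ge r$, and let $t_j=64^js$ for $1\le j\le\kappa$, so that $t_\kappa=t/64$. The given distances resolve $c$. The procedure runs phases $i=0,s,2s,\dots,t-s$. Phase $i$ begins with $B(c,i)$ resolved, and it resolves $B(c,i+s)$ as follows.

1. For each $j$, apply Lemma 15 with $\rho=3t_j$ to obtain a set of pairs $F_j$. The hypotheses hold, since $i+3t_j\le2t$ and $3t_j\ge3s\ge2\varepsilon i+r$.
2. While $B(c,i+s)$ has an unresolved node $u$, use the next claim to choose $j$, and call $\mathrm{Explore}(u,t_j)$.

▶ **Claim 18.** *In step 2, one can find an index $j$ with*

$$|B(u,2t_j)|\le M\,|B(u,t_j/2)|,$$

*together with the set $B(u,2t_j)$ and the distances from $u$ to its nodes. This takes at most $(M+\kappa)\,|B(u,t_j/2)|$ queries.*

**Proof.** For $j=1,2,\dots$, run the following search from $u$. Whenever a node is found to lie in $B(u,2t_j)$, query $u$ against each of its partners in $F_j$ that this search has not yet examined.

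Since $B(u,2t_j)\subseteq B(c,i+3t_j)$, the set $F_j$ contains all edges inside $B(u,2t_j)$. The search therefore finds this whole ball. Pairs in $F_j$ are at distance at most $27t_j$. So the number $N_j$ of nodes examined, counting $u$, satisfies

$$|B(u,2t_j)|\le N_j\le|B(u,29t_j)|.$$

Stop at the first $j$ with $N_j\le M|B(u,t_j/2)|$. If $j$ fails this test, then

$$|B(u,32t_j)|\ge N_j>M\,|B(u,t_j/2)|.$$

As $32t_j=t_{j+1}/2$ for $j<\kappa$, a run of $\kappa$ failures would give a ball with more than $M^\kappa=n$ nodes. So some $j\le\kappa$ passes. Each earlier search costs at most $|B(u,t_j/2)|$ queries. ◀

**Proof of Theorem 17.** By induction on $t$, every call terminates and resolves $B(c,t)$. We count the queries.

Consider two calls with the same radius $t$. Neither is nested in the other, because nested calls have smaller radii. The center of the later call was unresolved after the earlier call finished, so the two centers are more than $t$ apart. Hence the balls $B(u,t/2)$ around the centers of all calls of radius $t$ are disjoint.

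There are $O(\log n)$ radii. By Claim 18, all searches in step 2 together cost $O((M+\kappa)\,n\log n)$ queries, and

$$\sum_{\text{calls }\mathrm{Explore}(u,t)}|B(u,2t)|=O(Mn\log n).$$

A call with $t<r/\varepsilon$ costs at most $\Delta^{2r/\varepsilon+1}$ queries per node of $B(u,2t)$. Any other call applies Lemma 15 at most $\kappa/\varepsilon$ times to subsets of $B(u,2t)$. This costs $M^4Z(\varepsilon^{-1}\log n)^{O(\kappa)}$ queries per node. Since $M=n^{1/\kappa}$ and $r/\varepsilon=2^{O(\kappa)}$, the total is as claimed. ◀

## References

1. M. Abrahamsen, G. Bodwin, E. Rotenberg, and M. Stöckel. Graph reconstruction with a betweenness oracle. *STACS*, pages 5:1–5:14, 2016.
2. B. Awerbuch. Complexity of network synchronization. *Journal of the ACM*, 32(4):804–823, 1985.
3. P. Bastide and C. Groenland. Tight distance query reconstruction for trees and graphs without long induced cycles. arXiv:2306.05979.
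4. A. Buraczewski and P. Gawrychowski. Better bounds for graph reconstruction. arXiv:2611.12619, 2026.
5. M. Elkin and D. Peleg. $(1+\epsilon,\beta)$-spanner constructions for general graphs. *SIAM Journal on Computing*, 33(3):608–631, 2004.
6. E. Emamjomeh-Zadeh, D. Kempe, and V. Singhal. Deterministic and probabilistic binary search in graphs. *STOC*, 2016.
7. M. T. Goodrich, S. Liu, and I. Panageas. Exact learning of weighted graphs using composite queries. arXiv:2511.14882, 2025.
8. J. J. Hein. An optimal algorithm to reconstruct trees from additive distance data. *Bulletin of Mathematical Biology*, 51(5):597–603, 1989.
9. P. Indyk. On approximate nearest neighbors under $\ell_\infty$ norm. *Journal of Computer and System Sciences*, 63(4):627–638, 2001.
10. D. B. Johnson. Efficient algorithms for shortest paths in sparse networks. *Journal of the ACM*, 24(1):1–13, 1977.
11. S. Kannan, C. Mathieu, and H. Zhou. Graph reconstruction and verification. *ACM Transactions on Algorithms*, 14(4), 2018. See also arXiv:1402.4037.
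12. C. Mathieu and H. Zhou. Graph reconstruction via distance oracles. *ICALP*, pages 733–744, 2013.
13. L. Reyzin and N. Srivastava. Learning and verifying graphs using queries with a focus on edge counting. *ALT*, pages 285–297, 2007.
14. M. Thorup and U. Zwick. Spanners and emulators with sublinear distance errors. *SODA*, 2006.
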